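# LOWER BOUNDS FOR EXACT PREDICTION WITH GIBBS–TYPE PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how many real numbers must be stored, besides the sample size and the number of clusters, in order to update the predictive probabilities of a normalized generalized gamma process exactly by fixed semialgebraic maps. For index $\sigma\in(0,1)$, and excluding the stable case, the answer is $a+b-1$ if $\sigma=a/b$ in lowest terms. For the $\sigma$–stable process conditioned on its total mass it is $b-1$. If $\sigma$ is irrational, no finite number suffices for either prior. For linear recurrences with polynomial coefficients, we obtain a sharp bound over all $\sigma$–stable Poisson–Kingman models outside the linear span of the two–parameter Poisson–Dirichlet models, with complex parameters and parameter derivatives allowed. The least order of such a recurrence for the Gibbs weights is $b-1$ if $b-a\ge2$, is $b$ if $b-a=1$, and is infinite if $\sigma$ is irrational.

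*Key words and phrases:* Algebraic independence, Bayesian nonparametrics, generalized gamma process, Gibbs partitions, lower bound, predictive distribution.

## 1. Introduction

Gibbs–type priors are widely used in species sampling and mixture modelling because their predictions depend on the data in a simple way; see De Blasi et al. (2015). If a sample of size $n$ has $k$ distinct values $X_j^*$, with frequencies $n_j$, the next observation has law

$$g_0(n,k)\,P_0+g_1(n,k)\sum_{j=1}^k(n_j-\sigma)\,\delta_{X_j^*},\tag{1.1}$$

where $P_0$ is the base measure. All the computational difficulty lies in $g_0$ and $g_1$. For the two–parameter Poisson–Dirichlet process, $g_0(n,k)=(\theta+\sigma k)/(\theta+n)$. For other priors with $\sigma\in(0,1)$ one typically meets ratios of special functions.

Lijoi, Prünster and Walker (2008) identify the generalized gamma family as the only normalized random measures with independent increments (NRMIs) of Gibbs type with $\sigma\in(0,1)$. They contrast it with the general $\sigma$–stable Poisson–Kingman model, which they regard as hard to implement, and they expect further explicit examples to be hard to find. This raises two quantitative questions. How cheap can exact prediction be made for the prior they single out? How simple can the weights of any other Gibbs–type prior be?

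Both answers depend on the arithmetic of $\sigma$. Consider an algorithm that reads the sample sequentially and outputs $g_0(n,k)$ exactly at each step. It stores $n$, $k$ and some real numbers, which it updates by fixed semialgebraic maps. We show that, for $\sigma=a/b$ in lowest terms, a non–stable generalized gamma NRMI needs exactly $a+b-1$ stored numbers. The stable process conditioned on its total mass needs only $b-1$. For irrational $\sigma$, neither admits such an algorithm.

For the second question we consider linear recurrences for the Gibbs weights with polynomial coefficients. We find their least possible order among all $\sigma$–stable Poisson–Kingman models outside the Poisson–Dirichlet span defined below.

The closest earlier work gives formulas rather than lower bounds. Pitman (2003) expresses the conditioned model with $\sigma=1/2$ through Hermite functions. Ho, James and Lau (2007) obtain Meijer $G$–functions for rational $\sigma$ and Fox $H$–functions in general, and the existence of some recurrence in the rational case is implicit in their formulas. Gnedin and Pitman (2005) and Gnedin (2010) study weights with prescribed product forms. Arbel and Favaro (2021) describe the numerical difficulties of the generalized gamma weights and propose approximations. Our bounds concern exact evaluation of (1.1). They do not restrict approximations, or samplers with latent variables such as those in Favaro and Teh (2013).

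Section 2 introduces the models and the two measures of cost. Section 3 states the results and proves the bounds on memory. The bound on linear recurrences is proved in the Appendix.

## 2. Gibbs–Type Priors and the Cost of Prediction

Throughout, $\sigma\in(0,1)$ and $\mathbb T=\{(n,k)\in\mathbb Z^2:1\le k\le n\}$. Whenever we write $\sigma=a/b$, the positive integers $a,b$ are coprime. The rising factorial is denoted by $(z)_j$.

### 2.1. Gibbs–type priors

A Gibbs–type prior gives probability $V_{n,k}\prod_j(1-\sigma)_{n_j-1}$ to a partition with block sizes $n_1,\dots,n_k$, where $V_{1,1}=1$ and

$$V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}.\tag{2.1}$$

In (1.1), $g_1(n,k)=V_{n+1,k}/V_{n,k}$ and $g_0=1-(n-\sigma k)g_1$.

Let $f_\sigma$ be the density with Laplace transform $\mathrm e^{-w^\sigma}$. We exclude priors that charge the one–block or the all–singleton partition of $\mathbb N$. By Theorem 12 of Gnedin and Pitman (2005), the remaining ones are the $\sigma$–stable Poisson–Kingman models:

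$$V_{n,k}=\int_0^\infty G_{n,k}(t)\,\eta(\mathrm dt),\qquad G_{n,k}(t)=\frac{\sigma^kt^{-n}}{\Gamma(n-k\sigma)}\int_0^t(t-y)^{n-k\sigma-1}f_\sigma(y)\,\mathrm dy.\tag{2.2}$$

Here $\gamma(\mathrm dt)=f_\sigma(t)\eta(\mathrm dt)$ is a probability distribution on $(0,\infty)$. We write $h$ for the density of $\eta$ when there is one. Inverting the Laplace transform $w^{k\sigma-n}\mathrm e^{-w^\sigma}$ on a Hankel contour gives

$$G_{n,k}(t)=\sigma^k\sum_{j\ge0}\frac{(-1)^j}{j!}\,\frac{t^{-\sigma(k+j)-1}}{\Gamma(n-\sigma(k+j))}.\tag{2.3}$$

We use the following standard facts (Zolotarev (1986)). The density $f_\sigma$ is positive and continuous, $\int t^{-\theta}f_\sigma(t)\mathrm dt=\Gamma(1+\theta/\sigma)/\Gamma(1+\theta)$ for $\theta>-\sigma$, and

$$tf_\sigma(t)\asymp t^{-\sigma}\quad(t\to\infty),\qquad tf_\sigma(t)\asymp t^{-\frac{\sigma}{2(1-\sigma)}}\exp\Big\{-(1-\sigma)(\sigma/t)^{\frac\sigma{1-\sigma}}\Big\}\quad(t\to0).\tag{2.4}$$

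The *conditioned stable model* has $\gamma=\delta_{t_0}$. The *generalized gamma NRMI* has $h(t)=\mathrm e^{\beta-\lambda t}$, where we always take $\beta=\lambda^\sigma>0$. Its weights (Lijoi, Mena and Prünster (2007)) are $V_{n,k}=\mathrm e^\beta\sigma^{k-1}F(n,k)$, with

$$F(n,k)=\frac1{\Gamma(n)}\int_\beta^\infty(1-\lambda w^{-1/\sigma})^{n-1}w^{k-1}\mathrm e^{-w}\mathrm dw=\sum_{i=0}^{n-1}\frac{(-\lambda)^i\,\Gamma(k-i/\sigma;\beta)}{i!\,\Gamma(n-i)},\tag{2.5}$$

where $\Gamma(\cdot\,;\cdot)$ is the upper incomplete gamma function. The two–parameter Poisson–Dirichlet process has $h(t)\propto t^{-\theta}$.

**Definition 1.** A prior lies in the *Poisson–Dirichlet span* if $\eta$ has a density that is a finite linear combination of functions $t^{-\theta}(\log t)^l$, with $\theta\in\mathbb C$ and $l\in\{0,1,\dots\}$.

### 2.2. Order and memory

**Definition 2.** The *order* of a prior is the least $r$ for which there are polynomials $C_0,\dots,C_r$, not all zero, such that $\sum_{i=0}^rC_i(n,k)V_{n+i,k}=0$ on $\mathbb T$. It is infinite if there is no such $r$.

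**Definition 3.** A *prediction scheme with $m$ registers* consists of a vector $\xi_1\in\mathbb R^m$ and semialgebraic maps $\Phi_{\rm new},\Phi_{\rm old}:\mathbb R^{m+2}\to\mathbb R^m$ and $\Psi:\mathbb R^{m+2}\to\mathbb R$ with the following property. Along any sample, let $k_n$ be the number of distinct values among the first $n$ observations. Set $\xi_{n+1}=\Phi_{\rm new}(n,k_n,\xi_n)$ if observation $n+1$ is new, and $\xi_{n+1}=\Phi_{\rm old}(n,k_n,\xi_n)$ otherwise. Then

$$g_0(n,k_n)=\Psi(n,k_n,\xi_n)\qquad\text{for all }n.$$

The *memory* of a prior is the least $m$ for which a scheme exists, and is infinite if none does.

Semialgebraic maps cover any bounded number of arithmetic operations, root extractions and comparisons. They may contain arbitrary real constants, so finitely many special function values can be computed in advance at no cost.

### 2.3. Recurrences for the weights

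For an array $U$ put $(\Theta U)_{n,k}=U_{n-1,k}-(n-1)U_{n,k}$. Then $U$ solves (2.1) exactly when $(\Theta U)_{n,k}=U_{n,k+1}-\sigma kU_{n,k}$. The operators on the two sides act on different indices and hence commute, so $\Theta$ maps solutions to solutions.

For a polynomial $Q=\sum_lQ_l(n,k)z^l$, write $Q[V]_{n,k}=\sum_lQ_l(n,k)(\Theta^lV)_{n,k}$. Set

$$E_{ij}=\prod_{p=1}^{i}(z+n-p)\prod_{p=0}^{j-1}\big(z+\sigma(k+p)\big).$$

Induction on $i$ and $j$ gives, for every polynomial $q(z)$,

$$(qE_{ij})[V]_{n,k}=(q(\Theta)V)_{n-i,k+j},\qquad n-k\ge i+j+\deg q.\tag{2.6}$$

Any $Q$ with $\deg_zQ\le r$ has a unique expansion $\sum_{i\le r}C_i(n,k)E_{i0}$, and

$$Q[V]_{n,k}=\sum_{i=0}^rC_i(n,k)V_{n-i,k},\qquad C_0(n,k)=Q(n,k,1-n).\tag{2.7}$$

Thus recurrences of order at most $r$ correspond to nonzero $Q$ with $\deg_zQ\le r$ and $Q[V]=0$.

Let $D=-t\,\mathrm d/\mathrm dt$ and, when $\sigma=a/b$, let $x=\sigma^bt^{-a}$. From (2.3),

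$$(tG_{n,k})'=(\Theta G)_{n,k},\qquad xG_{n,k}=G_{n+a,k+b}.\tag{2.8}$$

Suppose $\sigma=a/b$. The conditioned stable model then satisfies $V_{n,k+b}=\sigma^b\lambda^aV_{n-a,k}$ with $\lambda=1/t_0$.

For the generalized gamma NRMI, $(D)_ah=\lambda^at^ah$. Integration by parts gives $((\Theta)_aV)_{n,k+b}=\sigma^b\lambda^aV_{n-a,k}$. There are no boundary terms, since each $G_{n,k}$ is bounded by (2.2) and (2.4).

Taking $\varepsilon=0$ for the first model and $\varepsilon=1$ for the second, we obtain

$$\big(\{(z)_a\}^{\varepsilon}E_{0b}-\sigma^b\lambda^aE_{a0}\big)[V]_{n,k}=0,\qquad n-k\ge b+\varepsilon a.\tag{2.9}$$

## 3. Lower Bounds for Gibbs–Type Priors

We begin with linear recurrences, for which the whole class (2.2) can be treated.

**Proposition 1.** *Consider the priors (2.2) with index $\sigma$ that lie outside the Poisson–Dirichlet span. If $\sigma$ is irrational, they all have infinite order. If $\sigma=a/b$, the least order among them is $b-1$ when $b-a\ge2$, and $b$ when $b-a=1$.*

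The proof is in the Appendix.

**Remark.** Suppose $V$ is a sum of $r$ arrays $U$ for which $U_{n+1,k}/U_{n,k}$ is rational in $(n,k)$, as with products and quotients of factors $\Gamma(n+ck+c')$ and functions of $k$. Then $V$ has order at most $r$. Outside the Poisson–Dirichlet span, a formula of this kind therefore needs at least $b-1$ terms, and cannot exist for irrational $\sigma$.

A bound on the order does not by itself bound the memory, since a scheme could exploit nonlinear identities. To exclude these we need two lemmas.

Call a function *tame* if it is holomorphic on a right half–plane and is $O(\mathrm e^{\epsilon|w|})$ there for every $\epsilon>0$. Tame functions form a ring containing the polynomials. By Carlson's theorem (Boas (1954, Section 9.2)), a tame function that vanishes at $w_0+j$ for all large integers $j$ vanishes identically.

A *gamma series* is a function

$$H(n)=\sum_{\alpha\in\mathcal A}\frac{c_\alpha}{\Gamma(n-\alpha)},\qquad\text{where }\sum_{\alpha}|c_\alpha|\,C^{\operatorname{Re}\alpha}\,\Gamma(1+\operatorname{Re}\alpha)<\infty\text{ for all }C>0.\tag{3.1}$$

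Here all $c_\alpha$ are nonzero, and $\mathcal A$ is a locally finite subset of $\{\operatorname{Re}\alpha\ge0\}$ with bounded imaginary parts. For $\mathcal B\subset\mathcal A$, let $H_{\mathcal B}$ be the sum restricted to $\mathcal B$.

Write $\alpha=M+\delta$ with $M=\lfloor\operatorname{Re}\alpha\rfloor$. Then

$$\frac{\Gamma(w+\alpha)}{\Gamma(w)}=(w+\delta)_M\frac{\Gamma(w+\delta)}{\Gamma(w)},\qquad\frac{\Gamma(w)}{\Gamma(w-\alpha)}=(w-\alpha)_M\frac{\Gamma(w)}{\Gamma(w-\delta)}.$$

For $\operatorname{Re}w\ge1$, Stirling's formula bounds both in modulus by

$$C|w|(|w|+M+C)^M\le C|w|\,M!\,\epsilon^{-M}\mathrm e^{\epsilon(|w|+M+C)}.$$

Consequently, for bounded multipliers $m_\alpha$ and any integer $i\ge0$, the functions

$$\sum_\alpha m_\alpha c_\alpha\frac{\Gamma(w)}{\Gamma(w+i-\alpha)}\qquad\text{and}\qquad\sum_\alpha m_\alpha c_\alpha\frac{\Gamma(w-i+\alpha)}{\Gamma(w)}\tag{3.2}$$

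are tame. The same factorizations show that $H$ is entire. They also show that $\sum m_\alpha c_\alpha\Gamma(w+\alpha)$ converges uniformly on any compact set once finitely many terms are removed.

Fix $r\ge2$. Boldface denotes $r$ consecutive values, as in $\mathbf H(n)=(H(n),\dots,H(n+r-1))$. The first lemma is proved by freezing the periodic factors in the reflection formula. This is a concrete form of the principle that values of a connection matrix yield symmetries of a difference equation; see Etingof (1995) and van der Put and Singer (1997).

**Lemma 1.** *Let $H$ be a gamma series.*

*(i) Let $P(n,y)$ be a polynomial, homogeneous of degree $N\ge1$ in $y\in\mathbb C^r$, with $P(n,\mathbf H(n))=0$ for all large integers $n$. Then, for each congruence class $\mathcal B$ of $\mathcal A$ modulo $\mathbb Z$,*

$$\nabla_yP(n,\mathbf H(n))\cdot\mathbf H_{\mathcal B}(n)=0,\qquad n\in\mathbb C.\tag{3.3}$$

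*(ii) Let $\mathcal B_1,\dots,\mathcal B_r$ be disjoint nonempty subsets of $\mathcal A$, each contained in one class modulo $\mathbb Z$. Then $\det(\mathbf H_{\mathcal B_1},\dots,\mathbf H_{\mathcal B_r})$ is not identically zero.*

**Proof.** (i) The function $\Gamma(n)^NP(n,\mathbf H(n))$ is tame, so the assumed relation holds for all complex $n$. For $\tau\in\mathbb C$, $\operatorname{Re}n<-r$ and $0\le i<r$, put

$$y_i(n,\tau)=\frac1\pi\sum_\alpha c_\alpha\sin\pi(\tau+i-\alpha)\,\Gamma(1-n-i+\alpha).$$

By the reflection formula, $y(n,\tau)=(-1)^{n-\tau}\mathbf H(n)$ when $n-\tau$ is an integer. Hence $P(n,y(n,\tau))=0$ at these points. By (3.2), $P(n,y(n,\tau))/\Gamma(1-n)^N$ is tame in $w=1-n$ for each fixed $\tau$. It therefore vanishes identically.

Differentiating in $\tau$ at $\tau=n$ gives $\nabla_yP(n,\mathbf H(n))\cdot Z(n)=0$, where

$$Z_i(n)=\sum_\alpha c_\alpha\cos\pi(n+i-\alpha)\,\Gamma(1-n-i+\alpha)=\sum_\alpha c_\alpha\frac{\pi\cot\pi(n-\alpha)}{\Gamma(n+i-\alpha)}.$$

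The vector $Z$ is meromorphic on $\mathbb C$, so this identity continues to the whole plane. Its poles are simple, and its residue at $n\in\mathcal B+\mathbb Z$ is $\mathbf H_{\mathcal B}(n)$. Taking residues proves (3.3) on $\mathcal B+\mathbb Z$. After multiplication by $\Gamma(n)^N$, Carlson's theorem proves it everywhere.

(ii) Suppose otherwise. Take the least $s$ for which $W_s(n)=\det(H_{\mathcal B_l}(n+i))_{0\le i<s,\,1\le l\le s}$ vanishes identically, with $W_0=1$. Choose $\tau\notin\mathcal A+\mathbb Z$ such that $W_{s-1}$ has no zero on $\tau+\mathbb Z$.

At each point of $\tau+\mathbb Z$, the matrix defining $W_s$ has a one–dimensional kernel. The matrices at consecutive points share $s-1$ independent rows, so this kernel is constant. Thus $\sum_ld_lH_{\mathcal B_l}=0$ on $\tau+\mathbb Z$, with constants $d_l$ not all zero.

Put $c'_\alpha=d_lc_\alpha\sin\pi(\tau-\alpha)$ for $\alpha\in\mathcal B_l$, $l\le s$. These numbers are not all zero. Reflection and Carlson's theorem give $\sum c'_\alpha\Gamma(w+\alpha)=0$ for $\operatorname{Re}w\ge1$. This sum is the Mellin transform of $\mathrm e^{-p}\sum c'_\alpha p^\alpha$, so $\sum c'_\alpha p^\alpha=0$ for $p>0$. But as $p\to0$, the finitely many nonzero terms whose exponents have least real part cannot cancel. This is a contradiction. ∎

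The second lemma follows a standard argument from the theory of summation in finite terms; compare Karr (1981). Put $\phi(s)=\mathrm e^\beta\beta^{-s}\Gamma(s;\beta)$, so that

$$\beta\phi(s+1)=s\phi(s)+1.\tag{3.4}$$

**Lemma 2.** *Let $s_1,\dots,s_q$ be real and distinct modulo $\mathbb Z$. If $R\in\mathbb C(k)[Y_1,\dots,Y_q]$ vanishes at $Y_l=\phi(k+s_l)$ for all large integers $k$, then $R=0$.*

**Proof.** Suppose not. Choose a monic such $R$ whose leading monomial $Y^\nu$ is least in the graded lexicographic order. Clearly $\nu\ne0$. The substitution $k\mapsto k+1$, $Y_l\mapsto\{(k+s_l)Y_l+1\}/\beta$ gives another relation $R^+$. By minimality,

$$R^+=\prod_l\{(k+s_l)/\beta\}^{\nu_l}\,R.$$

If a monomial $Y^{\nu'}$ of the same total degree has coefficient $c\neq0$, then $c(k+1)/c(k)=\prod_l(k+s_l)^{\nu_l-\nu'_l}$. The left side has as many zeros as poles in each class modulo $\mathbb Z$, so $\nu'=\nu$.

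Now pick $l$ with $\nu_l\ge1$. The coefficient $c$ of $Y^\nu/Y_l$ satisfies

$$\beta c(k+1)+\nu_l=(k+s_l)c(k).$$

A pole $k_0$ of $c$ with least real part would give a pole at $k_0-1$ on the left side only. Hence $c$ is a polynomial. Comparing degrees gives $c=0$, and then $\nu_l=0$, a contradiction. ∎

We can now prove the main result.

**Proposition 2.** *Let $\sigma\in(0,1)$.*

*(i) For every $\beta>0$, the generalized gamma NRMI has memory $a+b-1$ if $\sigma=a/b$, and infinite memory if $\sigma$ is irrational.*

*(ii) Any prior (2.2) whose mixing distribution $\gamma$ is supported in $[t_0,\infty)$, for some $t_0>0$, has memory at least $b-1$ if $\sigma=a/b$, and infinite memory if $\sigma$ is irrational. Every conditioned stable model with $\sigma=a/b$ has memory exactly $b-1$.*

**Proof.** *Upper bounds.* Let $r=b+\varepsilon a$ as in (2.9), and store the ratios $V_{n+i,k}/V_{n,k}$ for $1\le i<r$. The first of them gives $g_0(n,k)$. By (2.7), the coefficient of $V_{n+r,k}$ in equation (2.9) at $(n+r,k)$ is

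$$\{(1-n-r)_a\}^\varepsilon\prod_{p=0}^{b-1}\{1-n-r+\sigma(k+p)\},$$

which does not vanish on $\mathbb T$. Hence $V_{n+r,k}/V_{n,k}$ is a rational function of $n$, $k$ and the registers. This gives the update after an old value. The update after a new value follows from

$$V_{n+1+i,k+1}=V_{n+i,k}-(n+i-\sigma k)V_{n+i+1,k},\qquad 0\le i<r.$$

Thus $r-1$ registers suffice.

*Reduction of the lower bounds.* For $\sigma=a/b$, let $r=a+b$ in (i) and $r=b$ in (ii). For irrational $\sigma$, let $r\ge2$ be arbitrary. Suppose there is a scheme with at most $r-2$ registers.

Run it to any $(n,k)\in\mathbb T$ and then feed it old values. This shows that all the points

$$\big(n,\,k,\,g_1(n,k),\dots,g_1(n+r-2,k)\big)\in\mathbb R^{r+1}$$

lie in a semialgebraic set of dimension at most $r$. Such a set is contained in the zero set of a nonzero polynomial (Bochnak, Coste and Roy (1998, Section 2.8)). Clearing denominators gives a nonzero polynomial $P(n,k,y)$, homogeneous in $y\in\mathbb C^r$, such that

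$$P(n,k,V_{n,k},\dots,V_{n+r-1,k})=0\quad\text{on }\mathbb T.\tag{3.5}$$

Choose $P$ of least degree $N$ in $y$. No nonzero polynomial in $(n,k)$ vanishes on $\mathbb T$, so $N\ge1$. We show that every $\partial P/\partial y_i$ also satisfies (3.5), which contradicts minimality.

*Lower bound in (ii).* Fix $k$. By (2.4), the numbers $M_j=\int t^{-\sigma j-1}\eta(\mathrm dt)$ satisfy $0<M_j\le Ct_0^{-\sigma j}$ for $j\ge1$. We may therefore integrate (2.3) term by term. This expresses $V_{n,k}$ as a gamma series in $n$, with exponents $\sigma(k+j)$ and coefficients $\sigma^k(-1)^jM_{k+j}/j!$.

The exponents occupy at least $r$ classes modulo $\mathbb Z$. By Lemma 1, $\nabla_yP$ annihilates $r$ vectors that are independent outside a discrete set of $n$. Hence $\nabla_yP$ vanishes for all $n$, as required.

*Lower bound in (i).* By homogeneity, (3.5) says that $P(n,k,\mathbf F(n,k))=0$ on $\mathbb T$. For fixed $k$, the integral in (2.5) is bounded and holomorphic on $\operatorname{Re}n\ge1$. Carlson's theorem thus extends the relation to all positive integers $n$ and $k$.

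We next write $F$ as a gamma series. Let $k$ be nonreal with $\operatorname{Re}k>0$. Insert in (2.5) the identities

$$\Gamma(s;\beta)=\Gamma(s)-\sum_{j\ge0}\frac{(-1)^j\beta^{s+j}}{j!\,(s+j)},\qquad\sum_{i=0}^{n-1}\frac{(-1)^i}{i!\,\Gamma(n-i)\,(i+w)}=\frac{\Gamma(w)}{\Gamma(n+w)}.$$

For positive integers $n$ we find $F(n,k)=H(n)$, where

$$H(n)=\sum_{i\ge0}\frac{(-\lambda)^i\,\Gamma(k-i/\sigma)}{i!\,\Gamma(n-i)}+\sigma\sum_{j\ge0}\frac{(-1)^j\beta^{k+j}\,\Gamma(-\sigma(k+j))}{j!\,\Gamma(n-\sigma(k+j))}.\tag{3.6}$$

Since $\operatorname{Im}k\ne0$, reflection and Stirling's formula show that $\Gamma(k-i/\sigma)$ decays faster than any exponential. They also show that $|\Gamma(-\alpha)|\Gamma(1+\operatorname{Re}\alpha)$ is bounded over $\alpha=\sigma(k+j)$. Hence (3.1) holds.

Partition the integer exponents $i\ge0$ according to the class of $i/\sigma$ modulo $\mathbb Z$, and let $\mathcal B_l$ be the part with least element $l$. There are $a$ parts if $\sigma=a/b$, and infinitely many otherwise.

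Now fix a positive integer $n$ and regard $k$ as a variable. We have

$$\mathrm e^\beta\beta^{-k}F(n,k)=\sum_{i=0}^{n-1}\frac{(-1)^i\phi(k-i/\sigma)}{i!\,\Gamma(n-i)}.$$

For $i\in\mathcal B_l$, equation (3.4) makes $\phi(k-i/\sigma)$ an affine function of $Y_l=\phi(k-l/\sigma)$. Its coefficients lie in $\mathbb C(k)$ and have only real poles. Thus $P(n,k,\mathbf F(n,k))=0$ is a polynomial relation among finitely many $Y_l$, valid for all large integers $k$. By Lemma 2 it is an identity in the $Y_l$.

The relation therefore holds for nonreal $k$. It also persists when we add to $\phi(s)$, at the points $s=k-i/\sigma$ with $i\in\mathcal B_l$, a multiple of the homogeneous solution $\beta^{-s}\Gamma(s)$ of (3.4). This adds an arbitrary multiple of $\mathbf H_{\mathcal B_l}$ to $\mathbf F$. Differentiating in that multiple, we obtain

$$P(n,k,\mathbf H(n))=0,\qquad\nabla_yP(n,k,\mathbf H(n))\cdot\mathbf H_{\mathcal B_l}(n)=0\tag{3.7}$$

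for every positive integer $n$. For fixed nonreal $k$ with $\operatorname{Re}k>0$, Carlson's theorem extends (3.7) to all complex $n$.

If $\sigma=a/b$, the exponents in the second sum of (3.6) form $b$ further classes modulo $\mathbb Z$, and Lemma 1(i) applies to each. Whether $\sigma$ is rational or not, we thus have (3.3) for $r$ disjoint sets as in Lemma 1(ii). It follows that $\nabla_yP(n,k,\mathbf H(n))=0$ for all $n$. Finally, $F(n,k)$ is continuous in $k$, so $\nabla_yP(n,k,\mathbf F(n,k))=0$ on $\mathbb T$. This contradicts the minimality of $N$. ∎

The proof excludes linear relations (3.5) in particular. Together with (2.9), it shows that the orders of the generalized gamma NRMI and the conditioned stable model are exactly $a+b$ and $b$. For every rational $\sigma$, the conditioned model is thus the cheaper of the two under both measures. For general mixing distributions we have proved only the linear bound, and we do not know whether it has a counterpart for memory.

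## 4. Appendix: Proof of Proposition 1

The argument has three parts. A recurrence for $V$ is first split into eigencomponents of the operator defining (2.1). Each component is then converted into a differential equation for $\eta$. Finally, the leading forms of all these equations are shown to have a common factor of large degree.

An identity holds *eventually* if it holds whenever $k$ and $n-k$ are large enough. A recurrence that holds eventually becomes valid on $\mathbb T$ after multiplication by $\prod_{i=0}^M(k-i)(n-k-i)$, for large $M$.

For $\sigma=a/b$, let $\mathscr D$ be the algebra of finite sums $A=\sum_{l\in\mathbb Z}x^lq_l(D)$ with polynomial $q_l$. Note that $Dx=x(D+a)$. For irrational $\sigma$, allow only $l=0$. We let $\mathscr D$ act on distributions on $(0,\infty)$. Transposes are denoted by a star, so that $D^*\varphi=(t\varphi)'$.

**Lemma 3.** *For $A\in\mathscr D$, one has $A\eta=0$ if and only if $\sum_l(q_l(\Theta)V)_{n+al,k+bl}=0$ eventually. For irrational $\sigma$, the sum means $(q_0(\Theta)V)_{n,k}$.*

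**Proof.** By (2.8), the sum equals $\int A^*G_{n,k}\,\mathrm d\eta$.

Suppose $A\eta=0$. Let $\chi_R(t)=\chi(R^{-1}\log t)$, where $\chi$ is smooth, compactly supported and equal to one near zero. The difference $A^*(\chi_RG_{n,k})-\chi_RA^*G_{n,k}$ is bounded by $O(1/R)$ times a finite sum of shifted kernels $G$. Letting $R\to\infty$ proves that the integral vanishes eventually.

For the converse, consider on $\{0<y<t\}$ the measure $\Lambda=f_\sigma(y)\mathrm dy\,\eta(\mathrm dt)$ and the functions $\psi_{n,k}=t^{-n}(t-y)^{n-k\sigma-1}$. Differentiation under the integral in (2.2) gives $\int A^*\psi_{n,k}\,\mathrm d\Lambda=0$ eventually, with $A^*$ acting on $t$.

Use the coordinates $p=(t-y)/t\in(0,1)$ and $s=(t-y)^{1-\sigma}/t\in(0,\infty)$. Then

$$\psi_{n+i+j,k+j}=p^is^j\psi_{n,k}.$$

Each of $t\partial_tp$, $t\partial_ts$ and $t\partial_t\log\psi_{n,k}$ is a Laurent polynomial in $p,s$. In the rational case, so are $x=\sigma^bs^bp^{a-b}$ and $x^{-1}$. Fix $k$ and $n-k$ large. It follows that

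$$T(\Phi)=\int A^*\big(\psi_{n,k}\,\Phi(p,s)\big)\,\mathrm d\Lambda$$

is a finite sum of derivatives of measures, each dominated by a multiple of some $s^j\psi_{1,1}\Lambda$. These measures have all exponential moments, because $p<1$ and, as $V_{j+1,j+1}\le1$,

$$\int s^j\psi_{1,1}\,\mathrm d\Lambda\le\sigma^{-j-1}\Gamma\big((j+1)(1-\sigma)\big).$$

Thus the Fourier transform of $T$ is entire. Since $T$ annihilates polynomials, $T=0$.

Given $\varphi\in C_c^\infty(0,\infty)$, choose a nonzero $\chi\ge0$ in $C_c^\infty(0,\infty)$ supported to the left of the support of $\varphi$. Taking $\Phi=\varphi(t)\chi(y)/\psi_{n,k}$ gives $\int A^*\varphi\,\mathrm d\eta=0$. ∎

*Splitting a recurrence.* Suppose a prior outside the Poisson–Dirichlet span has finite order $r$. Take $Q\ne0$ with $\deg_zQ\le r$ and $Q[V]=0$. In the coordinates $u=z+n$, $v=z+\sigma k$ and $z$, the polynomial $E_{ij}$ depends only on $u,v$ and has leading form $u^iv^j$. Hence $Q=\sum q_{ij}(z)E_{ij}$ uniquely. Define

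$$(\mathcal RU)_{n,k}=U_{n-1,k}-U_{n,k+1}-(n-1-\sigma k)U_{n,k}.$$

If $U$ solves (2.1), the array $U'_{n,k}=U_{n-i,k+j}$ satisfies $\mathcal RU'=-(i+\sigma j)U'$. Eigenspaces for distinct eigenvalues are independent. By (2.6), each of the polynomials

$$Q_w=\sum_{i+\sigma j=w}q_{ij}(z)E_{ij}$$

therefore satisfies $Q_w[V]=0$ eventually.

If $\sigma$ is irrational, each $Q_w$ has a single term. Lemma 3 gives $q(D)\eta=0$ for some $q\ne0$. This equation has constant coefficients in $\log t$, so the prior lies in the Poisson–Dirichlet span. The contradiction settles the irrational case.

*A common factor.* Let $\sigma=a/b$ and $d=b-a$. Write a nonzero $A\in\mathscr D$ as $\sum_{l=l_0}^{l_1}x^lq_l(D)$ with $q_{l_0}q_{l_1}\ne0$, and call $\ell=l_1-l_0$ its length. Give $z$ weight $1$ and $x$ weight $d$. Let $\operatorname{in}A$ be the part of highest weight of $\sum x^lq_l(z)$, and put

$$S_A=u^{al_1}v^{-bl_0}\,(\operatorname{in}A)(v^b/u^a,z).$$

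Since $q(D)x^l=x^lq(D+al)$, both $\operatorname{in}A$ and $S_A$ are multiplicative in $A$. Factoring the weighted homogeneous polynomial $\operatorname{in}A$ gives

$$S_A=Cz^{\rho}u^{a\kappa}\prod_{i=1}^{\ell-\kappa}(v^b-c_iu^az^d),\tag{4.1}$$

where some $c_i$ may be zero. Here $x^{l_1-\kappa}z^\rho$ is the monomial of $\operatorname{in}A$ with the largest power of $x$. If $\kappa\ge1$, this monomial outweighs $x^{l_1}$, so $\rho>d\kappa$.

Let $I$ be the left ideal of operators annihilating $\eta$. A nonzero $Q_w$ has the form

$$Q_w=\sum_{l=0}^{\ell}q_l(z)E_{i+a(\ell-l),\,j+bl},\qquad q_0q_\ell\ne0.$$

By (2.6) and Lemma 3, $A=\sum x^lq_l(D)$ belongs to $I$. The homogeneous part of highest degree of $Q_w$ is $u^iv^jS_A$. For distinct $w$, these parts involve distinct monomials in $u,v$ and cannot cancel. Hence any common divisor $\Delta$ of the $S_A$, $A\in I\setminus\{0\}$, divides the highest homogeneous part of $Q$. Returning to the coordinates $(n,k,z)$, we obtain

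$$r\ge\deg_z\Delta(z+n,z+\sigma k,z).\tag{4.2}$$

Choose nonzero $A_0\in I$ of least length, and nonzero $A_1\in I$ of least degree in $D$. The length of $A_0$ is at least one, since the prior is outside the Poisson–Dirichlet span. We use noncommutative division as in Ore (1933). Repeatedly cancelling the highest power of $x$, or of $D$, shows that each nonzero $A\in I$ satisfies

$$p(D)A=BA_0,\qquad\tilde p(x)A=\tilde BA_1\tag{4.3}$$

for some nonzero polynomials $p,\tilde p$ and some $B,\tilde B\in\mathscr D$.

Up to constants, $S_{p(D)}$ is a power of $z$ and $S_{\tilde p(x)}$ is a power of $v$. Let $\ell,\kappa,c_i$ now refer to $A_0$ in (4.1), and let $\rho_1$ be the exponent $\rho$ of $A_1$. By (4.3),

$$\Delta=z^{\rho_1}u^{a\kappa}\prod_{i=1}^{\ell-\kappa}(v^b-c_iu^az^d)$$

divides every $S_A$. In particular $u^{a\kappa}$ divides $S_{A_1}$, so $\rho_1>d\kappa$ when $\kappa\ge1$. In that case (4.2) gives $r>b$.

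Suppose $\kappa=0$. The factor $(z+\sigma k)^b-c(z+n)^az^d$ has degree $b$ in $z$ if $c\ne1$. If $c=1$, its leading term is $a(k-n)z^{b-1}$. Thus $r\ge b-1$ in all cases, and equality forces

$$\ell=1,\qquad\kappa=\rho_1=0,\qquad c_1=1.\tag{4.4}$$

*The case $d=1$.* We show that (4.4) is impossible. After normalization it gives $A_0=xq_1(D)-q_0(D)$, where $q_1$ and $q_0$ are monic of degrees $\rho$ and $\rho+1$. This equation has constant leading coefficient. Hence $\eta$ has a density $h\not\equiv0$ that is an entire function of $\log x$, and $A_1$ has positive degree in $D$.

Apply the second identity of (4.3) to $A_0$. The degree of an operator in $D$ is at least the degree of its initial form in $z$, and both degrees add under products. They agree for $\tilde p(x)A_0$, so they agree for $A_1$. Moreover, $\operatorname{in}A_1$ divides a power of $x$ times $z^\rho(x-z)$, and it is not divisible by $z$. Therefore $A_1$ has degree one and $\operatorname{in}A_1=Cx^j(x-z)$. That is,

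$$Dh=R(x)h,\qquad R\text{ rational},\qquad R(x)=x+O(1)\quad(x\to\infty).$$

If $R$ had a pole of order $m\ge1$ at zero, $D^jh/h$ would have one of order $jm$. This is incompatible with $q_0(D)h=xq_1(D)h$. Since $D=ax\,\mathrm d/\mathrm dx$ and $h$ is entire in $\log x$, the nonzero poles of $R(x)/(ax)$ are simple, with positive integer residues. Integration gives

$$h=x^cL(x)\,\mathrm e^{x/a},$$

with $L$ a polynomial and $L(0)\ne0$.

When $d=1$, (2.4) says that $tf_\sigma(t)\asymp x^{1/b}$ as $x\to0$, and $tf_\sigma(t)\asymp x^{1/2}\mathrm e^{-x/a}$ as $x\to\infty$. Integrability of $hf_\sigma$ thus requires

$$\operatorname{Re}c>-1/b\qquad\text{and}\qquad\operatorname{Re}c+\deg L<-1/2.$$

These are incompatible, because $b\ge2$. Hence $r\ge b$. By (2.9), the conditioned stable model attains this bound.

*The case $d\ge2$.* It remains to construct a prior of order $b-1$. Take

$$h(t)=C\sum_{j\ge0}\frac{x^j}{a^{dj}\,j!\,\{(j+1)!\}^{d-1}}.\tag{4.5}$$

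Since $\int x^jf_\sigma(t)\mathrm dt=\sigma^{bj}(bj)!/(aj)!$, Stirling's formula shows that the $j$th term contributes $O(j^{1-3d/2})$ to $\int hf_\sigma$. This is summable for $d\ge2$, so a suitable $C$ makes (4.5) a prior. It lies outside the Poisson–Dirichlet span, because $h$ grows faster than every power of $1/t$ as $t\to0$.

Comparing coefficients gives $xh=D(D+a)^{d-1}h$. By Lemma 3 and (2.6), $Q[V]=0$ eventually for the nonzero polynomial

$$Q=E_{0b}-z(z+a)^{d-1}E_{a0}.$$

Both terms are monic of degree $b$ in $z$, so $\deg_zQ\le b-1$. With the lower bound, the order is exactly $b-1$. ∎
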